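# When does a hidden minority make learning intractable? A computational threshold for one-hidden-layer neural networks under group imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer sigmoid network can be learned efficiently from Gaussian mixture inputs when the learner is given the mixture. Under group imbalance, however, the minority is usually neither annotated nor modeled. This paper determines the computational cost of not knowing it. We consider a well-conditioned network with $K$ neurons in dimension $d$, a Gaussian majority, and an arbitrary unknown minority of fraction $\lambda$. The same network generates all labels. We give an algorithm that recovers the weights to any accuracy $\epsilon$ in time $d^{O(\log^2(2+\lambda\sqrt K))}\mathrm{poly}(1/\epsilon)$, and prove that the exponent is optimal among statistical query algorithms. In that model, learning is therefore polynomial exactly when $\lambda=O(K^{-1/2})$. The threshold persists when the weights are orthonormal and the minority is a finite mixture of well-conditioned Gaussians. Above it, a correctly labeled minority can reduce every efficient statistical query learner to guessing on both populations, although a number of samples linear in $d$ determines the network.

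## I. Introduction

A common response to poor accuracy on a minority group is to increase its share of the training set. Li, Zhang, Zhang, Wang, Liu and Chen [1] studied this intervention for Gaussian mixture inputs labeled by a one-hidden-layer sigmoid network. For a fixed width and mixture, they bound the sample complexity of tensor initialization followed by gradient descent by $O(d\log^2d)$. The group fractions enter through the constants, and these need not improve when the minority is promoted.

Two questions remain. First, a larger upper bound does not show that the problem has become harder. Second, the initialization in [1] uses the density of the entire mixture, whereas the motivating difficulty is that the groups are hidden. It is suggested in [1] that the mixture can be estimated first, but the cost of not knowing it is not part of the guarantee.

**Contribution:** *This paper determines the statistical query (SQ) complexity of learning with a hidden minority, up to a constant factor in the exponent, for every width $K$ and every fraction $\lambda\le1/2$.* In high dimension it is
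$$d^{\,\Theta(\log^2(2+\lambda\sqrt K))}.$$
The key results are as follows.

(1) *A minority of fraction $O(K^{-1/2})$ never obstructs polynomial-time learning.* The algorithm needs no group labels and no assumption on the minority's input distribution. It attains arbitrarily small excess risk on every group with finite second moments.

(2) *Any asymptotically larger fraction can make learning intractable.* This happens within the data model of [1], with orthonormal weights and with all standard deviations between $1/2$ and $1$.

(3) *The harm is computational.* The hard instances have sample complexity linear in $d$, and they are solved in polynomial time once group labels are revealed.

## II. Background and Related Work

**Learning one-hidden-layer networks from a known input distribution.** Recovery guarantees usually assume standard Gaussian inputs [2], [3] or access to score functions [4], [1]. The recent fully polynomial algorithm for positive ReLU combinations [5] also assumes Gaussian inputs. The algorithm here needs only an approximation of the majority distribution.

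**Hardness of learning shallow networks.** The Gaussian lower bounds of [6], [7] use linearly dependent weights. The depth-two hardness result of [8] allows non-degenerate weights, but uses an output activation and inputs near a hypercube. Our hard networks are orthonormal, and all but a vanishing fraction of their inputs can be standard Gaussian.

**Learning from contaminated data.** Spectral filtering [9], [10], combined with polynomial approximation, learns Boolean classes under covariate shift [11] and heavy contamination [12]. In these general reductions the exponent of $d$ grows with the target accuracy. Ref. [13] studies the statistical effect of adding correctly labeled examples. Ref. [14] proves a computational barrier for linear regression in the complementary model, where inputs are clean and responses are contaminated.

**Notations:** $\gamma$ is the standard Gaussian measure in the relevant dimension, and $Z\sim\mathcal N(0,1)$. For functions, $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle$ are taken under $\gamma$. For matrices, $\|\cdot\|$ is the operator norm. $\mathcal P_k$ is the space of polynomials of degree at most $k$, and $h_k$ is the normalized Hermite polynomial. We write $g^{\le k}$, $g^{=k}$ and $g^{\ge k}$ for Hermite projections. The positive constants $c,C$ may change between lines. They depend only on the parameter $B$ below, and are absolute in the lower bound.

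## III. Problem Formulation and Algorithm

**Data Model.** The input $x\in\mathbb R^d$, $d\ge2$, has distribution
$$D=(1-\lambda)P+\lambda Q,\qquad 0\le\lambda\le\tfrac12 .$$
The majority is $P=\mathcal N(\mu,\Sigma)$. The minority $Q$ is arbitrary and may consist of many groups. As in [1], the label $y\in\{0,1\}$ satisfies
$$\mathbb P(y=1\mid x)=H(W^*,x):=\frac1K\sum_{j=1}^K\phi(w_j^{*\top}x),\qquad \phi(t)=\frac1{1+e^{-t}},$$
in every group. We assume that $K\le d$, that $\|\mu\|\le B$, and that all singular values of $W^*\in\mathbb R^{d\times K}$ and $\Sigma^{1/2}$ lie in $[1/B,B]$, for a constant $B\ge1$. Put
$$Y=2y-1,\quad \sigma=2\phi-1,\quad f_W(x)=\sum_j\sigma(w_j^\top x),\quad f^*=f_{W^*},\quad \Lambda=2+\lambda\sqrt K .$$
Then $\mathbb E[KY\mid x]=f^*(x)$.

**Learning model.** The learner receives $K,B,\lambda$ and a reference $\hat P=\mathcal N(\hat\mu,\hat\Sigma)$ with
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\lambda. \tag{1}$$
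Corollary 2 removes the reference. The learner knows neither $Q$ nor the group labels. An upper bound on the fraction suffices, since part of $P$ can be moved into $Q$.

The weight error $\operatorname{dist}(W,W^*)$ is the Frobenius distance minimized over column permutations. The cross-entropy risk of a predictor $h:\mathbb R^d\to[0,1]$ on a group with input distribution $P'$ is $\mathcal R_{P'}(h)$. Its excess risk is measured against $H(W^*,\cdot)$.

An SQ algorithm [15] adaptively submits functions $g(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error, called the tolerance. This is the standard abstraction of methods that use the data through averages, such as moment methods and full-batch gradient descent.

**Training Algorithm.** The algorithm uses constants $M,\zeta$, an even integer $m=\Theta(\log^2\Lambda)$ and $k=m+2$, all fixed in Appendix D. Let $\Phi$ be the vector of orthonormal Hermite polynomials of degree at most $k$.

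> **Algorithm 1**
>
> 1. **Normalization.** Choose the linear change of variables and the bounded weight $\xi(x)$ of Lemma 5. Let $\nu=\xi D-\gamma$.
> 2. **Filtering.** Start with $\omega=\mathbf 1\{\|x\|^2\le Md\}$, and let $R_\Phi$ bound $\|\Phi\|^2$ on this ball. Estimate $\int\omega\Phi\Phi^\top d\nu$ within operator norm $\beta$, where $\beta$ is given in Lemma 5. If the top eigenvalue exceeds $2M\beta$, let $q$ be the polynomial given by its unit eigenvector, replace $\omega$ by $\omega(1-q^2/R_\Phi)$, and repeat.
> 3. **Refinement.** Set $F_0=0$. For $t=0,\dots,T=\lceil\log_2(CK/\epsilon)\rceil$:
>    - Obtain $W_t$ from $F_t^{=3}$ by Lemma 2, with $\Delta=2^{-t}K$.
>    - Set $\hat f=f_{W_t}+(F_t-f_{W_t})^{\le1}$.
>    - Compute $\hat q=\arg\min_{q\in\mathcal P_k}\ \mathbb E[\xi\omega\,(KY-\hat f-q)^2]+\zeta\|q\|_2^2$.
>    - Set $F_{t+1}=(\hat f+\hat q)^{\le3}$.
> 4. **Output** $W_T$ in the original coordinates.

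## IV. Main Theoretical Results

**Theorem 1.** *For every minority $Q$ and every $\epsilon\in(0,1)$, Algorithm 1 returns $\widehat W$ with $\operatorname{dist}(\widehat W,W^*)\le\epsilon$, with probability at least $1-d^{-10}$. Its running time and sample size are at most*
$$N=d^{\,C\log^2\Lambda}\,\epsilon^{-C}.$$
*It can instead use $N$ statistical queries of tolerance $1/N$. On every group with $\mathbb E[xx^\top]\preceq S^2I$, its excess risk is at most $S^2\epsilon^2/(8K)$.*

For a Gaussian group $\mathcal N(\mu_l,\Sigma_l)$ one can take $S^2=\|\mu_l\|^2+\|\Sigma_l\|$, whatever its fraction.

**Theorem 2.** *Suppose that $\Lambda\ge C$ and $\tau\ge2$. Let $m$ be the largest even integer not exceeding $c\log\Lambda\cdot\min\{\tau,\log\Lambda\}$. There are $L\le2\binom{K+m}{m}$ points $z_l\in\mathbb R^K$ and probabilities $\alpha_l$ with the following property. For $d\ge K^{10}$, draw $W^*$ uniformly among $d\times K$ matrices with orthonormal columns, and set*
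$$P=\hat P=\mathcal N(0,I),\qquad Q=\sum_{l=1}^L\alpha_l\,\mathcal N\big(W^*z_l,\ I-(1-\tau^{-2})W^*W^{*\top}\big).$$

*(i) For every SQ algorithm making at most $2^{d^c}$ queries of tolerance $d^{-m/8}$, there is a valid oracle for which the following holds with probability at least $0.99$. Its output weights satisfy $\operatorname{dist}(\widehat W,W^*)^2\ge K/2$, and its output predictor $h$, which need not be a network, satisfies*
$$\min\{\mathcal R_P(h),\mathcal R_Q(h)\}\ge\log2-d^{-1/5}.$$
*Its excess risk is then at least $c/K$ on the majority and at least $c/\Lambda^2$ on the minority.*

*(ii) With unlimited computation, $CdK^3\epsilon^{-2}\log(2K/\epsilon)$ samples give weight error at most $\epsilon$ with probability $0.99$.*

Here $\tau$ is the ratio of the largest to the smallest standard deviation, as in [1]. The risk $\log2$ is that of a fair coin.

**Corollary 1.** *Let $N^*$ be the least $N$ such that some algorithm with $N$ queries of tolerance $1/N$ achieves weight error $1/2$, with probability $2/3$, on every instance of Section III. For $d\ge\max\{K^{10},C\}$ and all $\lambda\le1/2$,*
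$$d^{\,c\log^2(2+\lambda\sqrt K)}\le N^*\le d^{\,C\log^2(2+\lambda\sqrt K)}.$$

**Corollary 2.** *If $\lambda\le c$, the time and sample guarantees of Theorem 1 hold without a reference $\hat P$, with $\Lambda$ replaced by $2+\lambda\log^{3/2}(1/\lambda)\sqrt K$.*

**Table I.** Impact of the minority fraction on the SQ complexity.

| Minority fraction $\lambda$ | Groups hidden | Groups labeled |
|---|---|---|
| $O(K^{-1/2})$ | $d^{\Theta(1)}$ | $d^{O(1)}$ |
| $K^{-1/2}\log K$ | $d^{\Theta((\log\log K)^2)}$ | $d^{O(1)}$ |
| between $K^{-0.49}$ and $1/2$ | $d^{\Theta(\log^2K)}$ | $d^{O(1)}$ |

### A. Theoretical Insights

**(P1). The width sets the critical fraction.** On Gaussian inputs, $K$ orthonormal neurons fluctuate independently, so their sum has size $\sqrt K$. A minority can push all the neurons in the same direction and contribute $\lambda K$. It can conceal this push from the first $m$ input moments, at the cost of a factor $e^{-\Theta(\sqrt m)}$. The two effects balance when $m\asymp\log^2(\lambda\sqrt K)$.

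**(P2). Promoting the minority can cause a superpolynomial loss.** Fix the two populations of Theorem 2 and mix them at a fraction $\lambda'$. By Lemma 4, the third-order label moment is $1-\lambda'/\lambda$ times its Gaussian value. Lemma 2 therefore learns the network in polynomial time from either population alone. Raising the fraction from $0$ to $\lambda$ makes the problem SQ-hard.

**(P3). Knowledge of the mixture is essential in [1].** Take $\tau=2$. Then Theorem 2 gives a lower bound of $d^{\Omega(\log\Lambda)}$, while the number of groups and the norms of their means do not depend on $d$. No SQ procedure for estimating the mixture can therefore extend the guarantee of [1] to unknown mixtures while keeping a fixed power of $d$.

### B. Proof Idea and Technical Novelty

*1) Proof Idea.* Theorem 1 rests on three lemmas, and Theorem 2 on a fourth.

**Lemma 1** (informal version). *After discarding a small constant part of the majority, the excess measure $\nu$ contributes second moment $O(k\max\{\lambda,K^{-1/2}\})$ to every unit polynomial of degree $k$.*

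**Lemma 2** (informal version). *An estimate of the cubic part of $f^*$ with error $\Delta$ yields weights with error $O(\Delta)$ in polynomial time.*

**Lemma 3** (informal version). *Each refinement step halves the error.*

The minority is correctly labeled, so it biases the regression only through the non-polynomial part of the residual. This bias is of order $\Lambda e^{-c\sqrt m}$ times the *current* error. One degree thus suffices for every target accuracy.

**Lemma 4** (informal version). *If $\lambda\sqrt K\ge e^{C\sqrt m}$, some Gaussian mixture minority makes both class-conditional input distributions match the first $m$ moments of $\gamma$.*

*2) Technical Novelty.* The filter follows [9]–[11]. Moment matching as a source of SQ hardness is due to [16], and we use the form proved in [17]. Constructing hard instances by duality follows [18], [19]. Lemma 2 is a supporting tool built from the projection and random contraction of [20], [21] and the subspace viewpoint of [22]. There are two new ingredients.

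**First, cancellation is achieved without changing the label rule.** Agnostic lower bounds such as [19] choose the labels. Here only the inputs can be changed, and they must retain Gaussian moments. We refute every dual certificate by resampling a small share of the coordinates with a common tilt. Its effect is of order $K$, against fluctuations of order $\sqrt K$.

**Second, the degree depends on $\lambda\sqrt K$ and not on the accuracy.** Filtering the difference $\xi D-\gamma$ bounds the minority's effect linearly in $\lambda$. Alternating regression with weight recovery then removes the error floor of a fixed-degree approximation.

## V. Conclusions and Future Directions

The SQ exponent of learning with a hidden minority is $\Theta(\log^2(2+\lambda\sqrt K))$. The lower bound is a worst-case statement, in which the minority depends on the network and on $\lambda$, and it applies to SQ algorithms only. Extending it to all algorithms under a cryptographic assumption is open, as is the effect of randomly perturbing the fractions. For Gaussian mixtures with bounded $\tau$, the results locate the threshold but leave the exponent between $\log\Lambda$ and $\log^2\Lambda$.

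## Appendix

### A. Preliminaries

We use the following classical facts.

- **(F1)** For $q\in\mathcal P_k$ and $r\ge2$, hypercontractivity gives $\|q\|_r\le(r-1)^{k/2}\|q\|_2$. With Hölder's inequality, this gives $\|q\|_2\le3^k\|q\|_1$.
- **(F2)** Let a polynomial of degree at most $m$ be bounded by $1$ on $[-1,1]$. Its derivative is bounded there by $m^2$ (Markov). Its absolute value at $|t|\ge1$ is at most $(|t|+\sqrt{t^2-1})^m$ (Chebyshev).
- **(F3)** A function analytic and bounded by $1$ in the Bernstein ellipse of parameter $\rho>1$ has a degree-$m$ approximation with error $2\rho^{-m}/(\rho-1)$ on $[-1,1]$.
- **(F4)** $|h_n(t)|\le2e^{t^2/4}$ for all $n$ and $t$ (Cramér).
- **(F5)** For symmetric $d\times d$ matrices $A_i$ and independent standard normals $g_i$, one has $\mathbb E\|\sum g_iA_i\|\le(2\log(2d)\,\|\sum A_i^2\|)^{1/2}$ [23].

Running times count real arithmetic operations. Eigenvalue problems and convex programs are solved to inverse-polynomial accuracy, which affects only constants.

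### B. Proof of Lemma 1

*1) A useful lemma.*

**Lemma 5.** *Let $\beta=C\max\{\lambda,K^{-1/2}\}$. There are a known linear change of variables, with norm and inverse norm at most $C$, and a known weight $0<\xi\le C$ such that $\nu=\xi D-\gamma$ satisfies*
$$\gamma+\nu\ge\tfrac12e^{\ell}\gamma,\qquad \nu_+(\mathbb R^d)\le\beta,\qquad \int q^2d\nu_-\le k\beta\|q\|_2^2\quad(q\in\mathcal P_k).$$
*Here $\ell$ is a quadratic polynomial with $\|\ell\|_2\le C\lambda$.*

*Proof.* Put $\ell=\log(dP/d\hat P)$, $A=\Sigma^{-1/2}\hat\Sigma^{1/2}$ and $b=\Sigma^{-1/2}(\hat\mu-\mu)$. At $x=\hat\mu+\hat\Sigma^{1/2}z$,
$$\ell=\tfrac12z^\top(I-A^\top A)z-b^\top Az-\tfrac12\|b\|^2+\tfrac12\log\det(A^\top A).$$
By (1), its mean and variance under $\hat P$ are $O(\lambda^2)$. Since $D\ge(1-\lambda)e^\ell\hat P$ and $e^\ell\ge1+\ell$,
$$(D-\hat P)_-\le(\lambda+|\ell|)\hat P .$$
The positive and negative parts of $D-\hat P$ have equal mass, so both have mass $O(\lambda)$.

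Whiten so that $\hat P=\mathcal N(tu,I)$ with $\|u\|=1$ and $|t|\le C$. Let $\xi$ be the density of $\mathcal N(0,I-uu^\top/2)$ with respect to $\hat P$. Completing the square gives $\xi\le\sqrt2e^{t^2}$. Rescale the direction $u$ so that $\xi\hat P=\gamma$.

Now $\nu=\xi(D-\hat P)$. This gives the first two claims, the bound on $\|\ell\|_2$, and $\nu_-\le(\lambda+|\ell|)\gamma$. Finally, (F1) yields
$$\int q^2|\ell|\,d\gamma\le\|\ell\|_{k+1}\|q\|_{2+2/k}^2\le e^2k\|\ell\|_2\|q\|_2^2 .\qquad\square$$

In Appendices B–D we work in these coordinates and enlarge $B$ accordingly.

*2) Formal statement and proof.*

**Lemma 1** (Filtering). *For a constant $M\ge1$, Step 2 stops after $d^{O(k)}$ updates. Its output satisfies $0\le\omega\le1$ and, with $\bar\beta=(3M+2k)\beta$,*
$$\int(1-\omega)\,d\gamma\le\frac2M,\qquad \int\omega q^2\,d|\nu|\le\bar\beta\|q\|_2^2\quad(q\in\mathcal P_k).$$

*Proof.* Since $k\le C\log^2(2+d)$, we may take $R_\Phi=d^{O(k)}$. Unit polynomials satisfy $q^2\le R_\Phi$ on the ball, so $\omega$ stays in $[0,1]$ and decreases pointwise.

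Each update lowers $\int\omega\,d\nu$ by at least $M\beta/R_\Phi$. The total decrease is at most $\nu_+(\mathbb R^d)\le\beta$, so there are at most $R_\Phi/M$ updates. Each update lowers $\int\omega\,d\gamma$ by at most $1/R_\Phi$, and the initial truncation costs at most $1/M$. This proves the first bound.

At termination, $\int\omega q^2d\nu\le3M\beta\|q\|_2^2$. The second bound follows from $|\nu|=\nu+2\nu_-$ and Lemma 5. $\square$

### C. Proof of Lemma 2

**Lemma 2** (Tensor decomposition). *Given $\Delta>0$ and a cubic polynomial within $L^2(\gamma)$ distance $\Delta$ of $(f^*)^{=3}$, one can compute $W$ with $\|W\|\le B$ and $\operatorname{dist}(W,W^*)\le C\Delta$. For failure probability $\eta$, the time is $d^C\,\mathrm{poly}(1+1/\Delta,\log(2/\eta))$.*

*Proof.* Write $w_j^*=s_ju_j$ with $\|u_j\|=1$. The matrix $U=[u_1,\dots,u_K]$ has singular values in $[1/b,b]$, where $b=B^2$. By the Schur product theorem, so do the matrices with columns $u_j^{\otimes2}$ and $u_j^{\otimes3}$.

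The function $\chi(s)=\mathbb E[\sigma(sZ)h_3(Z)]$ is odd. For $s\ne0$,
$$\sqrt6\,\chi'(s)=\mathbb E\big[(\sigma'(sZ)-\sigma'(s\sqrt3))\,Z^2(Z^2-3)\big]<0 .$$
Hence, on $J=\{1/B\le|s|\le B\}$, it satisfies $c\le|\chi|\le1$ and has a Lipschitz inverse.

The map $h_3(u^\top x)\mapsto u^{\otimes3}$ extends to an isometry. The input therefore gives a symmetric tensor $\hat T$ with
$$\|\hat T-T\|_F\le\Delta,\qquad T=\sum_ja_ju_j^{\otimes3},\qquad a_j=\chi(s_j).$$
For unit vectors, put $\mathrm d(u,v)=\min_\pm\|u\pm v\|$.

*Step 1: The subspace.* The $d\times d^2$ flattening of $T$ has rank $K$ and nonzero singular values in $[c,b^2]$. Project $\hat T$ onto the convex set of symmetric tensors whose flattening has norm at most $b^2$. This does not increase the error.

Let $\Pi$ project onto $\operatorname{span}\{u_j^{\otimes2}\}$. Let $\hat\Pi$ project onto the top $K$ right singular vectors of the flattened $\hat T$, and put $A=I-\hat\Pi$ and $X=\hat\Pi-\Pi$. Best rank-$K$ approximation gives $\|TA\|_F\le2\Delta$. Therefore
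$$\|X\|_F=\sqrt2\,\|\Pi A\|_F\le C\Delta .$$

Complete $U$ to $\bar U$ by an orthonormal basis of its orthogonal complement. For a unit vector $v=\bar Uz$,
$$\|(I-\Pi)v^{\otimes2}\|^2\ge b^{-4}\Big(\|z\|^4-\sum_{j\le K}z_j^4\Big)\ge b^{-4}\|z\|^2\Big(\|z\|^2-\max_{j\le K}z_j^2\Big).$$
Since $\|z\|^2-z_j^2\ge b^{-2}\|v-z_ju_j\|^2$, there is a constant $c_1>0$ with
$$\|(I-\Pi)v^{\otimes2}\|\ge c_1\min_j\mathrm d(v,u_j). \tag{2}$$

Let $\tilde u_j$ be the columns of $U(U^\top U)^{-1}$, and let $T(g)$ denote contraction with $g$ in one mode. Define
$$e_j=\|X(u_j\otimes I)\|_F+\|X(I\otimes u_j)\|_F+\|(\hat T-T)(\tilde u_j)\|_F+\Delta/\sqrt K .$$
Then $\sum_je_j^2\le C\Delta^2$. Fix a small constant $\rho$, and then a constant $\theta$ sufficiently small relative to $\rho$. Call $j$ *good* if $e_j\le\theta$. At most $C\Delta^2$ indices are not good.

For good $j$, we have $\|Au_j^{\otimes2}\|\le e_j$. Differentiating (2) at $u_j$ and using $e_j\le\theta$ gives
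$$\|A(u_j\otimes h+h\otimes u_j)\|\ge\tfrac12c_1\|h\|\qquad(h\perp u_j). \tag{3}$$
Expanding $v^{\otimes2}$ around $u_j^{\otimes2}$ then gives
$$\tfrac14c_1\mathrm d(v,u_j)-e_j\le\|Av^{\otimes2}\|\le2\,\mathrm d(v,u_j)+e_j\qquad\text{if }\mathrm d(v,u_j)\le2\rho. \tag{4}$$

*Step 2: Candidates.* Draw $g\sim\gamma$ and take an eigenvector of $\hat T(g)$ of largest absolute eigenvalue. Fix a good $j$ and write $g=t\tilde u_j/\|\tilde u_j\|+g'$ with $g'\perp\tilde u_j$. Then
$$\hat T(g)=\frac{t}{\|\tilde u_j\|}\big(a_ju_ju_j^\top+(\hat T-T)(\tilde u_j)\big)+\hat T(g').$$
By Jensen's inequality and (F5), $\|\hat T(g')\|\le C\sqrt{\log2d}$ with probability at least $1/2$. Independently, for any fixed $C'$, we have $t\ge C'\sqrt{\log2d}$ with probability $d^{-O(1)}$. For large $C'$ and small $\theta$, the Davis–Kahan theorem then places the eigenvector within $\rho$ of $\pm u_j$. After $d^C\log(2/\eta)$ trials, this has happened for every good $j$ with probability $1-\eta$.

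Refine each candidate by iterating
$$h^+=\arg\min_{h\perp v}\|A(v^{\otimes2}+v\otimes h+h\otimes v)\|,\qquad v^+=\frac{v+h^+}{\|v+h^+\|}.$$
Suppose that $r=\mathrm d(v,u_j)\le\rho$, and put $h^*=u_j/\langle u_j,v\rangle-v$. The objective at $h^*$ equals $\|A((v+h^*)^{\otimes2}-h^{*\otimes2})\|\le2e_j+4r^2$. By (3), the linear part of the objective has least singular value at least $c_1/4$ on $v^\perp$. Hence
$$\mathrm d(v^+,u_j)\le\|h^+-h^*\|\le C(e_j+r^2)\le Ce_j+r/2\le\rho .$$
After $O(\log(2+K/\Delta))$ iterations, each good $j$ has a candidate within $Ce_j$.

*Step 3: Selection.* Discard the candidates with $\|Av^{\otimes2}\|>c_1\rho/32$. Repeatedly select a remaining candidate with the smallest such residual, and delete all candidates within distance $\rho$ of it.

By (4), for good $j$, every survivor within $2\rho$ of $u_j$ is within $\rho/4$ of it, and at least one exists. These survivors can be deleted only by one another. So exactly one of them is selected, and it has the smallest residual among them. Call it the *representative* $v_j$. By (4), $\mathrm d(v_j,u_j)\le Ce_j$. Representatives are distinct because $\mathrm d(u_i,u_j)\ge\sqrt2/b$ for $i\ne j$.

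Over the selected vectors, maximize $\sum_v\alpha_v$ subject to
$$0\le\alpha_v\le1,\qquad \sum_v\alpha_v\,v^{\otimes2}(v^{\otimes2})^\top\preceq2b^2I+S,\qquad S\succeq0,\qquad \operatorname{tr}S\le C\Delta^2 .$$
The indicator of the representatives is feasible, because $\sum_{j\text{ good}}\|v_j^{\otimes2}-u_j^{\otimes2}\|^2\le C\Delta^2$. Since $\|X\|\le1$, every feasible point satisfies
$$\sum_v\alpha_v\|Xv^{\otimes2}\|^2\le2b^2\|X\|_F^2+\operatorname{tr}S\le C\Delta^2 .$$
By (2), a selected vector farther than $\rho/2$ from every $u_j$ has $\|Xv^{\otimes2}\|\ge c_1\rho/4$. Each $u_j$ that is not good has at most one selected vector within $\rho/2$. Thus the non-representatives have total weight at most $C\Delta^2$, and optimality gives $\sum_{j\text{ good}}(1-\alpha_{v_j})\le C\Delta^2$.

Keep the vectors of weight at least $1/2$, and delete or add arbitrary unit vectors to leave exactly $K$. All but $C\Delta^2$ of them are representatives. After permuting and changing the signs of the pairs $(s_j,u_j)$, the resulting matrix satisfies $\|\hat U-U\|_F\le C\Delta$.

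*Step 4: Lengths.* Project $\hat U$ onto $\{\|\cdot\|\le b\}$, which preserves this bound. For $\alpha\in[-1,1]^K$, telescoping over the three tensor modes gives
$$\Big\|\sum_j\alpha_j(\hat u_j^{\otimes3}-u_j^{\otimes3})\Big\|_F\le3b^2\|\hat U-U\|_F .$$
Let $\hat a$ minimize $\|\sum_j\alpha_j\hat u_j^{\otimes3}-\hat T\|_F$ over this cube. Then $\|\sum_j(\hat a_j-a_j)u_j^{\otimes3}\|_F\le C\Delta$, so $\|\hat a-a\|\le C\Delta$. Choose $\hat s_j\in J$ to minimize $|\chi(\hat s_j)-\hat a_j|$, which gives $\|\hat s-s\|\le C\Delta$. Return the projection of $\hat U\operatorname{diag}(\hat s)$ onto $\{\|\cdot\|\le B\}$. $\square$

### D. Proof of Lemma 3

*1) Useful lemmas.*

**Lemma 6.** *Let $m\ge2$ be even, $R=3B\sqrt m$ and $\delta=Ce^{-c\sqrt m}$. There is a polynomial $p_m$ of degree at most $m+2$ such that $g=\sigma-p_m$ satisfies, for all real $t$,*
$$|g''(t)|\le\delta\big(1+(t/R)^m\big),\qquad |g'(t)|\le\delta|t|\big(1+(t/R)^m\big).$$
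*Moreover, $\|(sZ/R)^m\|_6\le1$ for $|s|\le B$.*

*Proof.* The function $\sigma''$ is analytic and bounded on $|\operatorname{Im}t|\le1$. Apply (F3) on $[-4R,4R]$ with $\rho=1+1/(4R)$. This gives a degree-$m$ approximation $p_m''$ with error at most $CRe^{-cm/R}\le\delta$. Outside the interval, (F2) gives $|g''(t)|\le C2^{-m}(t/R)^m$. Integrate with $p_m'(0)=\sigma'(0)$. The last claim follows from $\|Z\|_{6m}\le\sqrt{6m}$. $\square$

**Lemma 7.** *Let $g$ be smooth with polynomially bounded derivatives, and put $S_g(W)(x)=\sum_jg(w_j^\top x)$. If $\|W\|,\|W'\|\le B$, then*
$$\|(S_g(W)-S_g(W'))^{\ge2}\|_2\le3B\sup_{|s|\le B}\|g''(sZ)\|_4\,\|W-W'\|_F .$$

*Proof.* Put $V=W-W'$, and let $G$ denote the supremum. At a point $\bar W$ of the segment, the derivative of $S_g$ is $u(x)=\sum_jg'(\bar w_j^\top x)\,v_j^\top x$. The Hermite expansion gives $\|u^{\ge2}\|_2^2\le\mathbb E\|\nabla u-\mathbb E\nabla u\|^2$, and
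$$\nabla u=Vg'(\bar W^\top x)+\bar W\big(g''(\bar w_j^\top x)\,v_j^\top x\big)_{j\le K}.$$
The first term has Jacobian $V\operatorname{diag}(g'')\bar W^\top$. By the Gaussian Poincaré inequality, its centered $L^2$ norm is at most $BG\|V\|_F$. By Cauchy–Schwarz, the second term has $L^2$ norm at most $3^{1/4}BG\|V\|_F$. Integrate along the segment. $\square$

*2) Formal statement and proof.*

**Lemma 3** (Linear convergence). *There are constants $M,\zeta$ and an even $m\le C\log^2\Lambda$ with the following property. Suppose that $\|F_t-(f^*)^{\le3}\|_2\le\Delta$ and that $W_t$ satisfies the conclusion of Lemma 2. If the regression uses exact expectations, then $\|F_{t+1}-(f^*)^{\le3}\|_2\le\Delta/4$.*

*Proof.* Within this proof, $C$ does not depend on $M,\zeta,m$. Order the columns so that $\|W_t-W^*\|_F\le C\Delta$. The residual is
$$r=f^*-\hat f=(f^*-f_{W_t})^{\ge2}+(f^*-F_t)^{\le1}.$$
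Lemma 7 with $g=\sigma$ gives $\|r\|_2\le C\Delta$.

Now take $g$ from Lemma 6, and put $u=S_g(W^*)-S_g(W_t)$ and $p=r-u^{\ge2}$. Then $p\in\mathcal P_k$, and Lemmas 6 and 7 give
$$\|r-p\|_2\le C\delta\Delta. \tag{5}$$

With $v_j=w_j^*-w_{t,j}$, the function $u$ is an average, along the segment, of $\sum_jg'(\bar w_j^\top x)\,v_j^\top x$. By Lemma 6, the $j$th term is bounded pointwise by $\delta$ times the absolute value of
$$(\bar w_j^\top x)\big(1+(\bar w_j^\top x/R)^m\big)(v_j^\top x).$$
This polynomial lies in $\mathcal P_k$ and has $L^2(\gamma)$ norm at most $C\|v_j\|$. Also $\sum_j\|v_j\|\le C\sqrt K\Delta$, so $\|u^{\le1}\|_2\le\|u\|_2\le C\delta\sqrt K\Delta$. Apply Lemma 1 to each of these polynomials and to $u^{\le1}$. Minkowski's inequality gives
$$\|r-p\|_{L^2(\omega|\nu|)}\le C\delta\sqrt{\bar\beta K}\,\Delta. \tag{6}$$

Let $\mathfrak m=\omega(\gamma+\nu)$, a nonnegative measure. The polynomial $\hat q$ minimizes $\int(q-r)^2d\mathfrak m+\zeta\|q\|_2^2$. For $z=\hat q-p$, its first-order condition gives
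$$\int z^2d\mathfrak m+\zeta\|z\|_2^2=\int(r-p)z\,d\mathfrak m-\zeta\langle p,z\rangle .$$
By (5), (6) and Lemma 1, the right side is at most
$$\big(C\delta(1+\bar\beta\sqrt K)\Delta+\zeta\|p\|_2\big)\|z\|_2 .$$

Set $\zeta=e^{-\sqrt M}/(4M)$. Since $\bar\beta\sqrt K\le C(M+m)\Lambda$, an even $m=O_M(\log^2\Lambda)$ ensures $\delta(1+\bar\beta\sqrt K)\le\zeta$. Then $\|p\|_2\le C\Delta$, and consequently
$$\|z\|_2\le C\Delta,\qquad\int z^2d\mathfrak m\le C\zeta\Delta^2 .$$

Let $\mathcal G=\{\omega\ge1/2,\ \ell\ge-\sqrt M\}$. Lemmas 1 and 5 give $\gamma(\mathcal G^c)\le C/M$, and $\mathfrak m\ge M\zeta\gamma$ on $\mathcal G$. For every $h\in\mathcal P_3$ with $\|h\|_2=1$, (F1) yields
$$|\langle z,h\rangle|\le\|z\mathbf 1_{\mathcal G}\|_2+\|z\|_2\,\gamma(\mathcal G^c)^{1/4}\|h\|_4\le CM^{-1/4}\Delta .$$
Finally, $F_{t+1}-(f^*)^{\le3}=(z-(r-p))^{\le3}$ has norm at most $C(M^{-1/4}+\zeta)\Delta$. Choose $M$ large. $\square$

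### E. Proof of Lemma 4

In this section, $0<s\le1/2$, $a=\sqrt{1-s^2}$, $m\ge1$, and $f(x)=\sum_{j\le K}\sigma(x_j)$ on $\mathbb R^K$.

*1) Useful lemmas.* The first lemma reflects the $e^{-\Theta(\sqrt n)}$ decay of the Hermite coefficients of the sigmoid, which is also used in [7], [19].

**Lemma 8.** *There is a function $\psi:\mathbb R\to[-1,1]$, orthogonal under $\gamma$ to $\mathcal P_m$, such that for independent standard normals $Z,G$,*
$$\delta_0:=\mathbb E[\psi(Z)\sigma(aZ+sG)]\ge e^{-C(\sqrt m+s^2m)}.$$

*Proof.* Let $n$ be the least odd integer above $m$, and put $\psi(t)=\pm\frac12h_n(\sqrt2t)e^{-t^2/2}$, with the sign chosen so that $\delta_0\ge0$. By (F4), $|\psi|\le1$. For any polynomially bounded $g$,
$$\mathbb E[\psi(Z)g(Z)]=\pm2^{-3/2}\,\mathbb E[h_n(Z)g(Z/\sqrt2)],$$
which proves orthogonality.

A standard logistic variable is a Gaussian scale mixture $VG'$ [24]. Its characteristic function gives $\mathbb Ee^{-u^2V^2/2}=\pi u/\sinh(\pi u)\ge e^{-\pi u}$ for $u>0$. Since $\sigma(t)=\mathbb E\operatorname{sign}(t+VG')$, the formula for Hermite coefficients under correlated Gaussians gives
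$$\delta_0=2^{-3/2}\,|\langle\operatorname{sign},h_n\rangle|\;\mathbb E\Big(1+\frac{2(s^2+V^2)}{a^2}\Big)^{-n/2}.$$
Here $|\langle\operatorname{sign},h_n\rangle|=\sqrt{2/\pi}\,(n-2)!!/\sqrt{n!}\ge c/n$. The expectation is at least
$$e^{-ns^2/a^2}\,\mathbb Ee^{-nV^2/a^2}\ge e^{-ns^2/a^2-\pi\sqrt{2n}/a}.\qquad\square$$

**Lemma 9.** *Let $q\in\mathcal P_m$ and $\bar q(z)=\mathbb E_{g\sim\gamma}\,q(az+sg)$.*

*(i) $\|\bar q\|_1\ge e^{-2sm}\|q\|_1$.*

*(ii) Obtain $z'$ from $z\sim\gamma$ by resampling each coordinate independently with probability $\rho=1/(4m^2)$. Then $\mathbb E[\operatorname{sign}(\bar q(z))\,\bar q(z')]\ge\frac12\|\bar q\|_1$.*

*(iii) Let $x\sim\gamma$, and let $S$ be a sum of $K$ independent centered variables bounded by $2$. For any joint distribution of $x$ and $S$, $\mathbb E|Sq(x)|\le C\sqrt{mK}\,\|q\|_1$.*

*Proof.* (i) Let $U_tq(z)=\mathbb E\,q(tz+\sqrt{1-t^2}g)$. The function $t\mapsto\langle\operatorname{sign}q,U_tq\rangle$ is a polynomial of degree at most $m$ and equals $\|q\|_1$ at $t=1$. On $[-a,a]$ it is bounded by $\|\bar q\|_1$, since $U_tq=U_{t/a}\bar q$. By (F2), $\|q\|_1\le((1+s)/a)^m\|\bar q\|_1\le e^{2sm}\|\bar q\|_1$.

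(ii) Each monomial involves at most $m$ coordinates, so the expectation is a polynomial in $\rho$ of degree at most $m$. It is bounded by $\|\bar q\|_1$ on $[0,1]$ and takes this value at $0$. By (F2), its derivative is bounded by $2m^2\|\bar q\|_1$.

(iii) Hoeffding's inequality gives $(\mathbb E S^{2m})^{1/(2m)}\le C\sqrt{mK}$. Interpolation and (F1) give $\|q\|_{2m/(2m-1)}\le\|q\|_1^{1-1/m}\|q\|_2^{1/m}\le3\|q\|_1$. Apply Hölder's inequality. $\square$

*2) Formal statement and proof.*

**Lemma 4** (Moment cancellation). *If $\lambda\sqrt K\ge e^{C(\sqrt m+sm)}$, there is a mixture $Q_0=\sum_{l\le L}\alpha_l\mathcal N(z_l,s^2I_K)$, with $L\le2\binom{K+m}m$, such that*
$$\mathbb E_{Q_0}p=\mathbb E_\gamma p,\qquad \mathbb E_{Q_0}[fp]=-\frac{1-\lambda}{\lambda}\,\mathbb E_\gamma[fp]\qquad\text{for all }p\in\mathcal P_m. \tag{7}$$

*Proof.* On $\mathcal P_m\times\mathcal P_m$, define the linear functionals
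$$\mathcal L_z(p,q)=\mathbb E_{\mathcal N(z,s^2I)}[p-fq],\qquad \mathcal L_*(p,q)=\mathbb E_\gamma p+\frac{1-\lambda}\lambda\mathbb E_\gamma[fq].$$
All of them equal $1$ at $(1,0)$. By Carathéodory's theorem, it suffices to show that $\mathcal L_*$ lies in the convex hull of the $\mathcal L_z$.

Suppose that it does not. Proper separation in finite dimension gives $(p,q)$ with $\mathcal L_z(p,q)\ge\mathcal L_*(p,q)$ for all $z$, with strict inequality for some $z$. Subtract a constant from $p$ so that $\mathcal L_*(p,q)=0$.

If $q=0$, then $\mathcal L_z(p,0)$ is continuous, nonnegative and somewhere positive. Yet its average over $z\sim\mathcal N(0,a^2I)$ is $\mathbb E_\gamma p=0$. Hence $q\ne0$.

We construct a distribution $Q'$ that contradicts the separation.

1. Draw $z\sim\gamma$ and put $\theta=\operatorname{sign}\bar q(z)$.
2. Include each index in a set $I$ independently with probability $\rho=1/(4m^2)$.
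3. Keep $z_j'=z_j$ for $j\notin I$. Draw $z_j'$ independently from $(1+\theta\psi)\gamma$ for $j\in I$.
4. Output $x=az'+sg$, with an independent $g\sim\gamma$.

Since $Q'$ is a mixture of Gaussians with covariance $s^2I_K$,
$$\mathbb E_{Q'}[p-fq]\ge0. \tag{8}$$

Let $\mathbb E_0$ refer to the same experiment with the resampled coordinates drawn from $\gamma$. Under $\mathbb E_0$, we have $x\sim\gamma$, and $z'$ is standard Gaussian and independent of $I$. The likelihood ratio between the two experiments is $\prod_{j\in I}(1+\theta\psi(z_j'))$.

Expand this product. Against $p(x)$, every term containing a factor $\psi(z_i')$ vanishes upon integrating over $z_i'$. Against $\sigma(x_j)q(x)$, the same holds for every $i\ne j$. Therefore
$$\mathbb E_{Q'}p=\mathbb E_\gamma p,\qquad \mathbb E_{Q'}[fq]=\mathbb E_\gamma[fq]+\mathcal A,$$
where
$$\mathcal A=\mathbb E_0\Big[\theta\,q(x)\sum_{j=1}^K\mathbf 1_{j\in I}\,\psi(z_j')\sigma(x_j)\Big].$$
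Under $\mathbb E_0$, the $K$ summands are independent, bounded by $1$, and have mean $\rho\delta_0$. Apply parts (i) and (ii) of Lemma 9 to their mean, and part (iii) to their centered sum. This gives
$$\mathcal A\ge\Big(\tfrac12\rho\delta_0Ke^{-2sm}-C\sqrt{mK}\Big)\|q\|_1 .$$

On the other hand, (8) and $\mathcal L_*(p,q)=0$, followed by Lemma 9(iii) with $S=f$, give
$$\mathcal A\le-\lambda^{-1}\mathbb E_\gamma[fq]\le C\lambda^{-1}\sqrt{mK}\,\|q\|_1 .$$
Since $\|q\|_1>0$, we obtain $\lambda\sqrt K\le Cm^{5/2}e^{2sm}/\delta_0$. By Lemma 8, this contradicts the hypothesis when its constant is large enough. $\square$

### F. Proof of the Theorems and Corollaries

**Proof of Theorem 1.** Initially $\|F_0-(f^*)^{\le3}\|_2\le K$. The coefficient vector of $\hat q$ is
$$\big(\mathbb E[\xi\omega\Phi\Phi^\top]+\zeta I\big)^{-1}\,\mathbb E[\xi\omega(KY-\hat f)\Phi].$$
The inverse has norm at most $1/\zeta$, and all the integrands are bounded by $d^{O(k)}$. Errors of $\epsilon d^{-Ck}$ in these expectations, and in the Hermite coefficients of $f_{W_t}$, thus change $F_{t+1}$ by at most $2^{-t}K/4$. The same accuracy suffices for the filter, because $\beta\ge K^{-1/2}$.

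Expectations under the data distribution are rescaled statistical queries, each of which can be answered with fresh samples. Gaussian integrals are computed by simulation. By Lemmas 1–3 and induction, $\|F_t-(f^*)^{\le3}\|_2\le2^{-t}K$ for every $t$. Lemma 2 then gives weight error at most $\epsilon$ in the original coordinates. The total cost is $d^{O(k)}\epsilon^{-C}$, and a union bound gives the stated probability.

For the risk bound, align the columns of $\widehat W$ and $W^*$. The excess risk is an expected Kullback–Leibler divergence between Bernoulli distributions. Joint convexity and $\phi'\le1/4$ give
$$\mathrm{KL}\big(H(W^*,x)\,\|\,H(\widehat W,x)\big)\le\frac1{8K}\sum_j\big((\hat w_j-w_j^*)^\top x\big)^2 .$$
Take expectations over the group. $\square$

**Proof of Theorem 2.** For a distribution $A$ on $\mathbb R^K$, let $A_W$ be the distribution of $Wz+(I-WW^\top)g$, where $z\sim A$ and $g\sim\gamma$ are independent. We use the following case of [17, Proposition 3.1], with its parameters $(\lambda,c,\nu)$ set to $(1/8,1/32,0)$.

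> Let $m$ be even, let $m,K\le d^{1/8}/\log d$, and let $d$ be sufficiently large. Suppose that $A$ matches the moments of $\gamma$ up to degree $m$. For every $g:\mathbb R^d\to[-1,1]$ and a uniformly random $W$ with orthonormal columns,
> $$\mathbb P_W\Big(|\mathbb E_{A_W}g-\mathbb E_\gamma g|\ge\frac{\Gamma((m+K)/2)}{\Gamma(K/2)}\,d^{-3m/16}\Big)\le2^{-d^{\Omega(1)}}.$$

In our setting $m\le K\le d^{1/10}$. The Gamma ratio is at most $K^{m/2}\le d^{m/20}$, so the threshold is at most $d^{-m/8}$.

Apply Lemma 4 with $s=1/\tau$. Its hypothesis holds when $c$ is small, and $m\ge6$ when $\Lambda$ is large. The resulting $z_l,\alpha_l$ define $Q$. For $z\sim(1-\lambda)\gamma+\lambda Q_0$, (7) gives
$$\mathbb E[\mathbf 1_{Y=\pm1}\,p(z)]=\tfrac12\mathbb E\big[(1\pm f(z)/K)\,p(z)\big]=\tfrac12\mathbb E_\gamma p\qquad(p\in\mathcal P_m).$$
Thus $Y$ is uniform, and each class-conditional input distribution has the form $A_{W^*}$ with $A$ matching $m$ moments.

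*(i)* Run the algorithm with exact answers from the null distribution, under which $x\sim\gamma$ and $Y$ is an independent uniform sign. Its queries and outputs are then independent of $W^*$. By the cited result and a union bound, all these answers are valid for the true distribution with probability $1-o(1)$. Put $g=2h-1$. Including $Yg$ as one more query also gives $|\mathbb E_D[Yg]|\le d^{-m/8}$.

Let $G_n$ be the Hermite coefficient tensors of $g$, so that $\sum_n\|G_n\|_F^2\le1$. For a uniform unit vector $w$ and $n\ge1$,
$$\mathbb E\langle G_n,w^{\otimes n}\rangle^2\le\mathbb E\|G_n(w)\|_F^2=\|G_n\|_F^2/d .$$
The function $\sigma$ is centered and $\|\sigma\|_2\le1$. Cauchy–Schwarz and averaging over the neurons therefore give
$$\mathbb E_{W^*}\big(\mathbb E_P[Yg]\big)^2\le1/d. \tag{9}$$
So $|\mathbb E_P[Yg]|\le d^{-1/4}$ with probability at least $1-d^{-1/2}$. On these events,
$$|\mathbb E_Q[Yg]|\le2d^{-1/4}/\lambda\le d^{-1/5}.$$
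The loss of $h$ is $\log2-\log(1+Yg)\ge\log2-Yg$, which proves both risk bounds.

The risk of the true network on a group is at most $\log2-\frac12\mathbb E(f/K)^2$. On the majority, $\mathbb E(f/K)^2\ge c/K$. On the minority, apply (7) to $p=K^{-1/2}\sum_jz_j$ and to $p^2$. Cauchy–Schwarz then gives $\mathbb E_{Q_0}(f/K)^2\ge c/(\lambda^2K)\ge c/\Lambda^2$. Since $d^{-1/5}\le K^{-2}$, the excess risk bounds follow.

Finally, the projection of $W^*$ onto the column span of $\widehat W$ has expected squared Frobenius norm at most $K^2/d$. Hence $\operatorname{dist}(\widehat W,W^*)^2\ge K/2$ with probability at least $1-2K/d$.

*(ii)* Moment matching gives $\mathbb E_D[xx^\top]=I$, so $\mathbb E_D(H(W,x)-H(W',x))^2\le\|W-W'\|_F^2$. Take a $(c\epsilon/K)$-net of the matrices with orthonormal columns. Its log-cardinality is at most $CdK\log(2K/\epsilon)$. By Bernstein's inequality and a union bound, the least-squares minimizer $W$ over the net satisfies, with probability $0.995$,
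$$\mathbb E_D\big(H(W,x)-H(W^*,x)\big)^2\le C\Big(\frac{c^2\epsilon^2}{K^2}+\frac{dK\log(2K/\epsilon)}n\Big),$$
where $n$ is the sample size. Since $D\ge\gamma/2$, the quantity $\|f_W-f^*\|_2^2$ is at most $8K^2$ times the left side. Apply Lemma 2 to $f_W^{=3}$. $\square$

**Proof of Corollary 1.** Theorem 1 gives the upper bound. For $\Lambda\ge C$, Theorem 2 with $\tau=\log\Lambda$ gives the lower bound, since $d^{m/8}\le2^{d^c}$ for large $d$.

For $\Lambda<C$, take $P=Q=\gamma$ and a uniformly random $W^*$ with orthonormal columns. Every query has the form $g_0(x)+Yg_1(x)$ with $|g_1|\le1$. By (9), the null answers to $d^{1/4}$ queries are all valid at tolerance $d^{-1/4}$, with probability at least $1-d^{-1/4}$. The projection argument above then gives $N^*\ge d^{1/4}$. $\square$

**Proof of Corollary 2.** We may increase $\lambda$ to at least $c/K$, which changes the stated exponent only by a constant factor. With high probability, at most a $2\lambda$ fraction of a polynomial-size sample comes from $Q$. The robust estimator of [9] then returns, in polynomial time, a Gaussian within total variation distance $O(\lambda\log^{3/2}(1/\lambda))$ of $P$. For Gaussians at sufficiently small total variation distance, the left side of (1) is at most a constant multiple of that distance [25]. Apply Theorem 1 with the fraction bound $C\lambda\log^{3/2}(1/\lambda)\le1/2$. $\square$
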